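# Exactly time-coherent duration priors on semi-Markov chains with identical states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A score follower is time-coherent if, given uninformative observations, it changes state exactly at the nominal times. We ask how much freedom of timing a coherent prior can leave to the performer, for the Forward estimation on an infinite linear chain of identical states. We construct explicit coherent laws with any prescribed ratio of standard deviation to mean. They exist for every nominal duration in continuous time, and for an unbounded sequence of generally non-integer nominal durations in discrete time. In continuous time we also find all coherent densities with a rational Laplace transform. Up to scale, they are the uniform mixtures of exponential laws whose rates are the zeros of a Laguerre polynomial. Finally, discrete laws with increasing hazard rate obey a variance gap. If such a law is coherent with an integer nominal duration $l$, its variance is either at most $(2+\varepsilon)l$ or at least a constant times $l^2$. The constant 2 is optimal.

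## 1. INTRODUCTION

Real-time audio-to-score alignment estimates which event of a music score is currently being played. Hidden semi-Markov models suit this task because every event carries its own prior law of duration. During a run of repeated notes, the audio may say little about the position, and the estimation then rests on these priors alone.

Cuvillier [1] turned this situation into a criterion of *time-coherency*: under non-discriminative observation, each state should be decoded for exactly its nominal duration. He studied laws with Increasing Hazard Rate (IHR) and recommended the log-concave ones, for which the Forward estimation never moves backwards. This program is pursued in [2, 3] with tools from total positivity and Lévy processes. Ordering is only part of the criterion, however. Every switch must also happen at the right time, which imposes infinitely many constraints on a single law.

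Two solutions are classical. A deterministic duration allows no deviation at all. An exponential duration is coherent because the Poisson law of mean $t$ has mode $\lfloor t\rfloor$, but its standard deviation equals its mean. A musician lies between these extremes, and deviates by a fraction of the nominal duration that does not depend on the frame rate. *Can a prior with a standard deviation of, say, ten percent be exactly coherent at arbitrarily high frame rates?* To our knowledge this question has not been considered. We show that the answer is yes for every percentage, and that no IHR law can do it when the percentage is small.

Section 2 recalls the model. Section 3 constructs the coherent laws. Section 4 classifies those which a finite continuous-time Markov model can realize. Section 5 proves the variance gap for IHR laws.

## 2. BACKGROUND & MOTIVATION

### Linear chains with identical states

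Let $X_1,X_2,\dots$ be independent durations with a common probability mass function (pmf) $d$ on $\mathbb N^*=\{1,2,\dots\}$. Let $T_n=X_1+\dots+X_n$ and $T_0=0$. The state at time $t\in\mathbb N^*$ is $S_t=j$ if $T_{j-1}<t\le T_j$.

Under non-discriminative observation the posterior law of $S_t$ equals its prior law [1]. The Forward estimation therefore maximizes $F_j(t)=\mathbb P(S_t=j)$ over $j$. We compare consecutive states through

$$\Delta_n(t)=F_n(t)-F_{n+1}(t)=\mathbb P(T_{n-1}<t)-2\,\mathbb P(T_n<t)+\mathbb P(T_{n+1}<t).\tag{1}$$

If $\phi$ is the generating function of $d$, then

$$\sum_{t\ge1}\Delta_n(t)z^t=\phi(z)^{n-1}\,\frac{z\,(1-\phi(z))^2}{1-z}.\tag{2}$$

The limit of high frame rates is described by the same model in continuous time. The durations then have a density $f$ on $(0,\infty)$, with Laplace transform $\psi$. In that case $\Delta_n$ is continuous on $(0,\infty)$ and has Laplace transform $\psi^{n-1}(1-\psi)^2/s$.

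### Criterion of coherency

As in [1], the nominal duration $l$ is a real number. We take $l\ge1$ in discrete time, and rescale to $l=1$ in continuous time.

**Definition 1.** A law is *coherent* with nominal duration $l$ if, at every time $t$, the state $\lceil t/l\rceil$ maximizes $j\mapsto F_j(t)$. It is *strictly coherent* if this state is always the smallest maximizer.

For integer $l$, strict coherency is the criterion of [1] with ties resolved in favor of the earlier state. Our examples are strictly coherent, while our necessary conditions assume only coherency.

**Lemma 1.** The following hold in discrete and in continuous time.

(i) If for all $n$ we have $\Delta_n(t)\ge0$ for $t\le nl$ and $\Delta_n(t)<0$ for $t>nl$, then the law is strictly coherent.

(ii) If the law is coherent, then $\Delta_n\ge0$ on $((n-1)l,nl]$ and $\Delta_n\le0$ on $(nl,(n+1)l]$.

(iii) A coherent law with finite variance has mean $l$.

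*Proof.* Points (i) and (ii) follow from the definitions. Let $\mu$ be the mean. By Chebyshev's inequality, $S_t$ lies within $O(\sqrt t)$ of $t/\mu$ with probability at least $1/2$. So $\max_jF_j(t)$ is at least of order $t^{-1/2}$. If $\mu\ne l$ and $j=\lceil t/l\rceil$, the same inequality gives

$$F_j(t)\le\min\{\mathbb P(T_{j-1}<t),\,\mathbb P(T_j\ge t)\}=O(1/t).$$

Hence $j$ is not a maximizer for large $t$. ∎

## 3. COHERENT PRIORS OF ARBITRARY DISPERSION

### The case of discrete time

We look for a law such that $\Delta_1(t)$ is proportional to $(l-t)d(t)$. This property is a Riccati equation for $\phi$, and it propagates by convolution to all pairs of states.

For real $a$ and integer $m\ge0$, define the polynomial

$$Y_{a,m}(x)=\sum_{k=0}^m\binom ak\binom mk x^k .$$

**Proposition 1.** Let $a>0$, $m\in\mathbb N^*$, $l=a+m$ and $c=am/l$. Then

$$\phi_{a,m}(z)=z\,\frac{Y_{a-1,m-1}(1-z)}{Y_{a,m}(1-z)}$$

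is the generating function of a positive pmf $d$ on $\mathbb N^*$, with mean $l$ and variance $cl^2$. For all $n,t\in\mathbb N^*$,

$$F_n(t)-F_{n+1}(t)=\frac{nl-t}{cn}\,d^{*n}(t).\tag{3}$$

In particular, $d$ is strictly coherent with nominal duration $l$.

*Proof. Algebraic relations.* Put $x=1-z$ and

$$Y=Y_{a,m},\qquad V=Y_{a-1,m-1},\qquad W=Y_{a+1,m+1},\qquad U=(1-x)V,$$

so that $\phi=\phi_{a,m}=U/Y$. With derivatives taken in $x$, we have

$$xY'=c\,(Y-U),\qquad Y'-U'=lV,\qquad W'-(1-x)Y'=(l+1)Y.\tag{4}$$

To check this, let $A_k=\binom ak\binom mk$. The coefficient of $x^k$ in $U$ is

$$A_k\,\frac{(a-k)(m-k)-k^2}{am}=A_k\Big(1-\frac kc\Big),$$

which gives the first relation. The second follows from $k^2A_k/c=l\binom{a-1}{k-1}\binom{m-1}{k-1}$. In the third, the coefficient of $x^k$ on the left is

$$A_k\Big(\frac{(a+1)(m+1)-(a-k)(m-k)}{k+1}+k\Big)=(l+1)A_k.$$

*Positivity.* If $m=1$ or $a=1$, then $\phi=z/(1+am(1-z))$ generates a geometric law.

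Suppose $0<a<1$, and let $B$ follow the Beta$(1-a,a)$ law. Its moments and Pascal's rule give

$$\binom{a-1}k=\mathbb E[(-B)^k],\qquad \binom a{k+1}=\mathbb E[(1-B)(-B)^{k}]\qquad(k\ge0).\tag{5}$$

Therefore $V=\mathbb E[(1-B+Bz)^{m-1}]$ generates a beta-binomial law, and

$$Y=1+\mathbb E\Big[\frac{1-B}{B}\big(1-(1-B+Bz)^m\big)\Big]=1+\sum_{k=1}^m\nu_k(1-z^k),$$

where $\nu_k=\binom mk\mathbb E[B^{k-1}(1-B)^{m-k+1}]>0$. So $1/Y$ generates a compound geometric law which charges every nonnegative integer. Thus $\phi=zV/Y$ generates a positive pmf on $\mathbb N^*$.

All other parameters are reached from these cases by steps $(a,m)\to(a+1,m+1)$. Let $c_+=(a+1)(m+1)/(l+2)$. Multiply the third relation of (4) by $x$, and apply the first one to both $W$ and $Y$:

$$c_+(W-zY)-cz\,(Y-U)=(l+1)(1-z)Y.$$

With $p=c_+/(l+1)$ and $q=c/(l+1)$, this reads

$$\phi_{a+1,m+1}(z)=\frac{pz}{1-(1-p-q)z-qz\,\phi_{a,m}(z)}.\tag{6}$$

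Since $c\le l/4$ and $c_+\le(l+2)/4$, we have $p+q\le1/2$. Expanding (6) as a geometric series shows that its coefficients on $\mathbb N^*$ are positive and sum to 1.

*Coherency.* The first two relations of (4) yield

$$l\phi-z\frac{d\phi}{dz}=z\,\frac{lV+U'}{Y}-z\phi\,\frac{Y'}Y=z(1-\phi)\frac{Y'}Y=c\,\frac{z(1-\phi)^2}{1-z}.\tag{7}$$

The value and the derivative of (7) at $z=1$ give the mean $l$ and the variance $cl^2$.

Now multiply (7) by $\phi^{n-1}$. The coefficient of $z^t$ is $(l-t/n)\,d^{*n}(t)$ on the left, and $c\,\Delta_n(t)$ on the right by (2). This proves (3). As $d^{*n}(t)>0$ for $t\ge n$, lemma 1(i) applies. ∎

Any $c>0$ can be prescribed: for each integer $m>c$, take $a=cm/(m-c)$. The standard deviation is then $\sqrt c\,l$, and $l\to\infty$ with $m$. These nominal durations are generally not integers. The family only reaches values $c\ge1/2$ when $l$ is an integer.

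### Extension to continuous time

Let $y_a(s)=\sum_{k\ge0}\binom ak s^k/k!$. This entire function is $L_a(-s)$, where $L_a$ is the Laguerre function of degree $a$.

**Proposition 2.** For every $a>0$, the function

$$\psi_a(s)=\frac{y_{a-1}(s)}{y_a(s)}=\frac{L_{a-1}(-s)}{L_a(-s)}$$

is the Laplace transform of a probability density $f_a$ on $(0,\infty)$, with mean 1 and variance $a$. For all $n$ and almost all $t>0$,

$$F_n(t)-F_{n+1}(t)=\frac{n-t}{an}\,f_a^{*n}(t),\tag{8}$$

and $f_a$ is strictly coherent. If $a$ is an integer and $x_1,\dots,x_a$ are the zeros of the Laguerre polynomial $L_a$, then

$$f_a(t)=\frac1a\sum_{i=1}^a x_i\,e^{-x_it}.\tag{9}$$

*Proof.* A comparison of coefficients gives

$$s\,y_a'=a(y_a-y_{a-1}),\qquad y_a'=y_{a-1}+y_{a-1}'.\tag{10}$$

We first show that $f_a$ exists and is bounded below by a positive constant on each compact subset of $(0,\infty)$. For $a=1$ it is the exponential density.

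For $0<a<1$, (5) gives

$$y_{a-1}(s)=\mathbb E[e^{-sB}],\qquad y_a(s)=1+\int_0^1(1-e^{-sx})\,\frac{1-x}{x}\,b(x)\,dx,$$

where $b$ is the density of $B$, set to zero outside $(0,1)$. Consider the driftless subordinator with Lévy density $(1-x)b(x)/x$, and let $\tau$ be its value at an independent standard exponential time. Then $\tau$ has Laplace transform $1/y_a$ and support $[0,\infty)$. So $\psi_a$ is the transform of $f_a(t)=\mathbb E[b(t-\tau)]$. This function is positive on $(0,\infty)$ and lower semicontinuous by Fatou's lemma, which gives the lower bound.

Next, (10) implies $(a+1)y_{a+1}=(2a+1+s)y_a-a\,y_{a-1}$, that is,

$$\psi_{a+1}=\frac{(1-q)\,e}{1-q\,e\,\psi_a},\qquad e(s)=\frac{2a+1}{2a+1+s},\qquad q=\frac a{2a+1}.$$

This is the transform of a geometric mixture of convolutions whose first term is exponential. The claim follows for all $a>0$ by induction.

By (10) again,

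$$\psi_a+\psi_a'=(1-\psi_a)\frac{y_a'}{y_a}=a\,\frac{(1-\psi_a)^2}{s}.\tag{11}$$

Expanding at $s=0$ gives the mean and the variance. Multiplying by $\psi_a^{n-1}$ and inverting the Laplace transform gives (8). Since $\Delta_n$ is continuous and $f_a^{*n}$ is locally bounded below, $\Delta_n(t)$ has the sign of $n-t$ for every $t>0$. Lemma 1(i) applies.

Finally, for integer $a$, the survivor function has Laplace transform

$$\frac{1-\psi_a(s)}s=\frac{y_a'(s)}{a\,y_a(s)}=\frac1a\sum_{i=1}^a\frac1{s+x_i},$$

which proves (9). ∎

The family joins the deterministic law ($a\to0$) to the exponential law ($a=1$), and continues beyond it. For every variance, we thus obtain a renewal process whose most likely count at each non-integer time $t$ is $\lfloor t\rfloor$. The prior $f_{1/100}$ answers the question of the introduction, whatever the times at which the chain is observed.

For integer $a$, these laws are familiar in another role. Ratios of consecutive orthogonal polynomials describe passage times of birth-and-death chains [4]. The chains involved here are the Laguerre one [5] and, in (6), the Jacobi one [6]. Identities (3) and (8) appear to be new, apart from the geometric and exponential cases.

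## 4. COHERENCY OF FINITE MARKOV MODELS

Alignment systems often represent one event by finitely many Markov micro-states. In continuous time the duration is then of phase type, so its Laplace transform is rational. We now find all coherent laws of this kind.

### A reflection identity

Let $f$ be a density with mean 1, variance $\sigma^2$ and a finite exponential moment. Near $s=0$, define the analytic functions

$$v(s)=s+\log\psi(s),\qquad g(s)=\frac{(1-\psi(s))^2}{s\,(\psi(s)+\psi'(s))}.$$

We have $v(s)=\sigma^2s^2/2+O(s^3)$ and $g(0)=1/\sigma^2$. Hence $v=\zeta^2/2$ for an analytic local coordinate $\zeta(s)=\sigma s+O(s^2)$. The *reflection* $\tilde s=\zeta^{-1}(-\zeta(s))$ satisfies $\tilde s=-s+O(s^2)$ and $v(\tilde s)=v(s)$.

**Lemma 2.** If such a density is coherent, then $g(\tilde s)=g(s)$ near $0$.

*Proof.* We start from the inversion formula

$$\mathbb P(T_k<t)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{iut}\psi(iu)^k\big)\frac{du}u.$$

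Fix a small $\delta>0$. We first show that the range $u\ge\delta$ is exponentially small in $k$, uniformly in $t$.

Write $f=pf_0+(1-p)f_1$ as a mixture of two densities, with $f_0$ bounded and $0<p<1$. In this proof, $\psi_0$ and $\psi_1$ denote their transforms. For $u\ge\delta$,

$$\big|\psi(iu)^k-(1-p)^k\psi_1(iu)^k\big|\le k\rho^{k-1}|\psi_0(iu)|,\qquad \rho=1-p+p\sup_{u\ge\delta}|\psi_0(iu)|<1.\tag{12}$$

The function $|\psi_0(iu)|/u$ is integrable on $[\delta,\infty)$ by the Plancherel theorem and the Cauchy–Schwarz inequality. The term $(1-p)^k\psi_1^k$ contributes $O((1-p)^k)$, because the integrals $\int_\delta^R\sin(ux)\,du/u$ are bounded uniformly in $x$ and $R$.

By lemma 1(ii) and continuity, $\Delta_n(n)=0$. So (1) gives, for some $\rho_1<1$,

$$O(\rho_1^n)=\int_{-i\delta}^{i\delta}e^{nv(s)}\frac{(1-\psi(s))^2}{s\,\psi(s)}\,ds=\int_{\zeta(-i\delta)}^{\zeta(i\delta)}e^{n\zeta^2/2}\,g\,\zeta\,d\zeta .$$

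The two endpoints are conjugate and satisfy $\operatorname{Re}\zeta^2<0$. Up to another exponentially small error, we may therefore replace the path by a symmetric segment of the imaginary axis.

Expand $g=\sum_kg_k\zeta^k$. The even powers contribute zero on this segment. If $g_{2k-1}$ were the first nonzero odd coefficient, Laplace's method would make the integral asymptotic to a nonzero multiple of $n^{-k-1/2}$. This is impossible, so $g$ is even in $\zeta$. ∎

### Classification

**Proposition 3.** A density on $(0,\infty)$ with a rational Laplace transform is coherent with nominal duration 1 if and only if it is the mixture (9) for some $a\in\mathbb N^*$.

*Proof.* Sufficiency is part of proposition 2. Conversely, let $f$ be coherent with $\psi$ rational. Then $\psi$ is analytic at $0$, so $f$ has an exponential moment. Its mean is 1 by lemma 1(iii), and lemma 2 applies to the rational function $g$.

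Suppose $g$ is not constant. The relation $g(\tilde s)=g(s)$ makes $\tilde s$ an algebraic function of $s$. Then $w=\tilde s-s$ is algebraic, and so is $e^w=\psi(s)/\psi(\tilde s)$. Hence $P(w,e^w)=0$ for some nonzero polynomial $P$. But $w=-2s+O(s^2)$ covers a neighborhood of $0$, so the exponential function would be algebraic. This contradiction shows that $g$ is constant.

Thus $g\equiv1/a$ with $a=\sigma^2$, and $\psi+\psi'=a(1-\psi)^2/s$. Define $y$ near $0$ by $y(0)=1$ and $y'/y=a(1-\psi)/s$. The equation becomes

$$sy''+(1+s)y'=ay.$$

It determines all Taylor coefficients of $y$ and gives $y=y_a$. By (10), $\psi=\psi_a$.

Finally, $y_a'/y_a=a(1-\psi)/s$ is rational and asymptotic to $a/s$ at infinity, since $\psi(+\infty)=0$. By the argument principle on a large circle, $a$ is the number of zeros of the entire function $y_a$. So $a$ is an integer. ∎

A coherent phase-type density therefore has an *integer* variance. No finite arrangement of continuous-time micro-states is both coherent and less variable than a single one. In particular, no Erlang law of order at least 2 is coherent. The simplest solution after the exponential law chooses the rates $2\pm\sqrt2$ with probability $1/2$ each.

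## 5. VARIANCE GAP OF IHR DISTRIBUTIONS

We return to discrete time. Let $D(t)=\sum_{u\ge t}d(u)$. A pmf is IHR if its hazard rate $h=d/D$ is non-decreasing where $D>0$. Log-concave pmfs are IHR. An IHR pmf has an exponential moment, and its support is an interval of integers.

### Failure at intermediate variances

**Proposition 4.** For every $\varepsilon>0$ there exists $\eta_0>0$ with the following property. Let $d$ be an IHR pmf with variance $\sigma^2$, coherent with nominal duration $l$. Set $r_0=2$ if $l$ is an integer and $r_0=5$ otherwise. Then

$$\sigma^2\le(r_0+\varepsilon)\,l\qquad\text{or}\qquad\sigma\ge\eta_0\,l .$$

The proof compares two time scales. Coherency at very late states forces a positive skewness. At earlier states, it requires the median of $T_n$ to stay close to $nl$, while skewness pulls this median down. For a fixed law, the latter effect is classical [7]. We need it uniformly over the laws considered.

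*Proof.* Put $r=\sigma^2/l$ and $\eta=\sigma/l$. We assume $r>r_0+\varepsilon$ and reach a contradiction when $\eta$ is small enough in terms of $\varepsilon$. Note that $\sigma=r/\eta$ is then large. The mean is $l$ by lemma 1(iii). Let $Z=(X_1-l)/\sigma$, $\gamma=\mathbb E Z^3$ and $\chi(u)=\mathbb Ee^{iuZ}$.

*Step 1: late states.* In this step $d$ is fixed and $n\to\infty$. Let $t=nl+y$ be the integer with $0<y\le1$. Apply Cauchy's formula to (2), with $z=e^{-s}$, $s=iu$ and $|u|\le\pi$.

The support of $d$ contains two consecutive integers, so the part of the integral away from $u=0$ is exponentially small. Near $0$ the integrand is

$$l^2s\,\Big(1+\big(y-\tfrac12-r\big)s+O(s^2)\Big)\exp\Big(\frac{n\sigma^2s^2}2-\frac{n\gamma\sigma^3s^3}6+O(ns^4)\Big).$$

The leading term is odd and integrates to zero. The terms in $s^2$ and $ns^4$ give

$$\Delta_n(t)=\frac{l^2}{\sqrt{2\pi}\,\sigma^3n^{3/2}}\Big(\frac12+r-y-\frac{\gamma\sigma}2\Big)+O(n^{-2}).$$

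Since $\Delta_n(t)\le0$ and $y\le1$, we obtain

$$\gamma\ge\gamma_0:=(2r-1)/\sigma>0.\tag{13}$$

*Step 2: uniform bounds.* From now on, $C$, $c_i$, $p$, $\delta$ and the implied constants are absolute.

Let $t_1=\lceil l-2\sigma\rceil$ and $t_2=\lceil l+2\sigma\rceil$. Chebyshev's inequality gives $D(t_2)/D(t_1)\le1/3$. Since $D(t+1)/D(t)=1-h(t)$ is non-increasing, $D(t_1+k(t_2-t_1))\le3^{-k}$ for all $k$. So $\mathbb EZ_+^5\le C$. Together with $\gamma>0$ and $Z\ge-1/\eta$, this yields

$$\mathbb E|Z|^3\le C,\qquad\mathbb EZ^4\le C/\eta.\tag{14}$$

Since $1\le\mathbb E|Z|\,\mathbb E|Z|^3$, we have $\mathbb EZ_+=\mathbb EZ_-\ge2c_1$ for some $c_1>0$. By the Cauchy–Schwarz inequality, both $\mathbb P(Z\ge c_1)$ and $\mathbb P(Z\le-c_1)$ are at least $c_1^2$. Chebyshev's inequality then gives $\mathbb P(-2/c_1\le Z\le-c_1)\ge c_1^2/2$. Hence some $t_0\le l-c_1\sigma$ satisfies $h(t_0)\ge d(t_0)\ge c_2/\sigma$. By the IHR property,

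$$d(t)=h(t)D(t)\ge c_1^2c_2/\sigma\qquad\text{for }|t-l|\le c_1\sigma.$$

So $d$ is a mixture which gives a fixed weight $p\in(0,1)$ to the uniform law on these $K\asymp\sigma$ integers. Accordingly $\chi=p\chi_0+(1-p)\chi_1$. For any fixed $\delta>0$ there is $\rho_0<1$ such that

$$|\chi_0(u)|=\frac{|\sin(Ku/2\sigma)|}{K\sin(u/2\sigma)}\le\min(\rho_0,\,C/u)\qquad(\delta\le u\le\pi\sigma).\tag{15}$$

*Step 3: earlier states.* Take $n=\lceil\eta^{-1.1}\rceil$, $t=\lfloor nl\rfloor$ and $\xi=(nl-t+\frac12)/\sigma$. The Dirichlet kernel represents the sign of $T_n-t+\frac12$ and gives

$$1-2\,\mathbb P(T_n<t)=\int_0^{\pi\sigma}\frac{\operatorname{Im}\big(e^{iu\xi}\chi(u)^n\big)}{\pi\sigma\sin(u/2\sigma)}\,du.\tag{16}$$

Partial integrals of the Dirichlet kernels are uniformly bounded. So the splitting (12), combined with (15), shows that the range $u\ge\delta$ contributes $O(e^{-c_3n})$.

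By (14), $\chi(u)=1-u^2/2+O(u^3)$. Choose $\delta$ so that $|\chi(u)|\le e^{-u^2/4}$ and $\operatorname{Re}\chi\ge1/2$ on $[0,\delta]$. On this interval, $\arg\chi=\operatorname{Im}\chi+O(u^5)=O(u^3)$.

The inequality $\sin x\le x-x^3/6+x_+^5/120$ holds for all real $x$. With (13) and $\mathbb EZ_+^5\le C$, it gives $\arg\chi(u)\le-\gamma_0u^3/6+Cu^5$. Therefore

$$\operatorname{Im}\big(e^{iu\xi}\chi^n\big)\le|\chi|^n\Big(\xi u-\frac{n\gamma_0u^3}6+C\,(u^3+nu^5+n^3u^9)\Big).$$

Insert this bound in (16) and rescale $u$ by $\sqrt n$. Since $\xi$ and $\gamma_0$ are $O(\eta)$, we get, uniformly as $\eta\to0$,

$$1-2\,\mathbb P(T_n<t)\le\sqrt{\frac2{\pi n}}\Big(\xi-\frac{\gamma_0}6+o(\eta)\Big)+Cn^{-3/2}.$$

We have $\sigma\xi=1/2$ if $l$ is an integer, and $\sigma\xi\le3/2$ otherwise. In both cases,

$$\xi-\frac{\gamma_0}6\le\frac{r_0-r}{3\sigma}\le-\frac{\varepsilon\,\eta}{3(5+\varepsilon)}.$$

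Moreover, the event $T_{n+1}<t$ requires a deviation of at least $l=\sigma/\eta$ from the mean. Markov's inequality for the fourth moment and (14) give

$$\mathbb P(T_{n+1}<t)\le C\eta^4(n/\eta+n^2)\le C\eta^4n^2.$$

Bound the first term of (1) by 1. For some $c_\varepsilon>0$ and all small $\eta$,

$$\Delta_n(t)\le-c_\varepsilon\,\eta\,n^{-1/2}+Cn^{-3/2}+C\eta^4n^2 .$$

The three terms have orders $\eta^{1.55}$, $\eta^{1.65}$ and $\eta^{1.8}$. So $\Delta_n(t)<0$ for small $\eta$, which contradicts lemma 1(ii). ∎

Fix a ratio $\sigma/l\in(0,\eta_0)$ and let the frame rate grow. The variance is then of order $l^2$, so every IHR prior with this ratio fails the criterion once $l$ is large. The laws of proposition 1 keep fulfilling it.

### Optimality of the constant

The next example shows that the constant 2 cannot be lowered. It uses a classical log-concave family, in the spirit of [1, 2, 3], and we claim no priority for the example itself.

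**Proposition 5.** Let $l\ge2$ be an integer. Let $X_1-1$ be the number of tails before the $(l-1)$-th head in fair coin tossing. The law of $X_1$ is log-concave, has variance $2(l-1)$, and is strictly coherent with nominal duration $l$.

*Proof.* The first two claims are standard properties of negative binomial laws. For a log-concave pmf, $F_{n+1}(t)/F_n(t)$ is non-decreasing in $t$ ([1, Proposition 4]; see also [8]). By lemma 1(i), it suffices to prove $\Delta_n(nl)\ge0>\Delta_n(nl+1)$.

Put $k=l-1$ and $N=nk$. Let $H(\alpha,\beta)$ be the probability that the $\alpha$-th head precedes the $\beta$-th tail. Then $\mathbb P(T_j<t)=H(jk,t-j)$, and $H(\alpha,\beta)+H(\beta,\alpha)=1$ unless $\alpha=\beta=0$. So

$$\Delta_n(nl)=H(N+k,N-1)-H(N+1,N-k).$$

Both terms have the form $H(\beta+l,\beta)=\mathbb P(R_M>l)$, where $R$ is the simple symmetric random walk and $M=2\beta+l-1$. Raising $\beta$ by one adds

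$$\tfrac14\big(\mathbb P(R_M=l-1)-\mathbb P(R_M=l+1)\big)\ge0.$$

As $N-1\ge N-k$, we get $\Delta_n(nl)\ge0$.

Next let $\pi(i)=\binom{N+i}N2^{-N-i-1}$, so that $H(\alpha,N+1)=\sum_{i\ge\alpha}\pi(i)$. The negative binomial pmf gives

$$H(N-k,N+2)-H(N-k,N+1)=\frac{N-k}{N+1}\,\pi(N-k),$$

$$H(N+k,N+1)-H(N+k,N)=\pi(N+k-1).$$

Since $\Delta_n(nl+1)=H(N-k,N+2)-2H(N,N+1)+H(N+k,N)$, we obtain

$$\Delta_n(nl+1)=\sum_{i=0}^{k-1}\big(\pi(N-1-i)-\pi(N+i)\big)+\frac{N-k}{N+1}\,\pi(N-k)-\pi(N+k-1).$$

This is negative because, for $0\le i<N$,

$$\frac{\pi(N+i)}{\pi(N-1-i)}=\prod_{j=1}^i\frac{4N^2-j^2}{4N^2-4j^2}\ge1.\qquad∎$$

## 6. CONCLUSION & PERSPECTIVES

On a chain of identical states, exact time-coherency is compatible with every relative standard deviation, and one Riccati equation provides explicit priors for all of them. When this deviation is small and the frame rate is high, two usual modeling choices are ruled out. IHR laws, including the log-concave ones, fall in the gap of proposition 4. Finite continuous-time Markov models cannot be less variable than the exponential law.

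Three questions remain open. We have not described all coherent densities with a non-rational transform. We have not determined the best threshold $\eta_0$. Finally, we do not know whether small relative deviations can be reached in discrete time for every large *integer* nominal duration.
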